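# Sequentially Sampled Wavelet Estimators of Partial Derivatives, Modes and Level Sets of the Density of Rough Ergodic Continuous Time Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary ergodic process in $\mathbb R^d$ is observed at times chosen from the earlier observations. Its density $f$ has Hölder smoothness $s$, and its paths have a roughness index $H\in(0,1)$, expressed through bounds on conditional densities and increments. The parameters of the class are known, no mixing is assumed, and the duration of the experiment is unrestricted. For every subset $S$ of a cube and every reaction delay in $[0,1]$, we determine up to a logarithmic factor the expected number of observations needed to estimate $\partial^\beta f$ on $S$. If $S$ is $\kappa$-dimensional and there is no delay, the minimax mean squared error with $n$ observations is of order $n^{-2(s-|\beta|)/(2s+D)}$, where $D=\max\{\kappa,d-1/H\}$; a logarithmic gap remains in two critical cases. Designs that ignore the path have $D=d$. Up to logarithms, the same number of observations locates an unknown transversal feature of a sufficiently smooth $f$, such as a level set. For $s>2$ and $Hd\ne1$ we obtain the exact minimax order for a nondegenerate mode. When $Hd<1$, its exponent does not depend on the dimension.

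**Keywords:** density derivatives; ergodicity; wavelet estimators; sequential design; mode estimation; minimax rates

**MSC:** 62G07; 62G20; 62L05; 62M09; 60G10

## 1. Introduction

The derivatives of a multivariate density are often needed only on a small set. They serve to locate modes, filaments and modal regression curves [2,3]. With independent observations, the accuracy is nevertheless governed by the ambient dimension $d$, because only a fraction of order $h^d$ of the sample falls within distance $h$ of a given point. For example, the optimal mean squared error for the mode of an $s$-smooth density is $n^{-2(s-1)/(2s+d)}$ [4].

Didi and Bouzebda [1] study linear wavelet estimators of $\partial^\beta f$ computed from the complete record of a stationary ergodic process, and apply them to the mode. They point to the curse of dimensionality in their Remarks 3 and 6. In their Remark 11, they leave open the choice of the sampling scheme under ergodicity. We show that a suitable sampling scheme removes part or all of the curse, and we determine how much.

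For a complete record, irregular paths are known to improve the rate as a function of the duration $T$ [5,6], and diffusions gain two dimensions [7]. Deterministic and random sampling schemes are studied in [6,8–10]. Their observation times do not react to the position of the process, and their rates, expressed in the number of observations, do not improve on those for independent data. Matching lower bounds for scalar diffusions on a regular grid are given in [11,12]. Reactive times have been used for parametric diffusions [13].

In regression and classification, an experimenter who chooses *where* to observe can remove dimensions from the rate [14,15]. The observer of a process can only choose *when*. We prove that this weaker freedom replaces $d$ by

$$D=\max\{\kappa,\ d-1/H\},$$

where $\kappa$ is the dimension of the target and $H$ is the roughness index in (C.3)–(C.4) below.

| Target | $D$ | Upper and lower bounds agree up to |
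|---|---|---|
| $\partial^\beta f$ on a known $\kappa$-dimensional set | $\max\{\kappa,d-1/H\}$ | constants, outside two critical cases |
| Nondegenerate mode, $s>2$, $Hd\neq1$ | $(d-1/H)_+$ | constants |
| Transversal set $\{\partial_1f=\dots=\partial_{d-\kappa}f=0\}$, $s>2$ | $\max\{\kappa,d-1/H\}$ | logarithms |
| Transversal level set, $s>1$ | $d-1$ | logarithms (lower bound at one level) |
| $\partial^\beta f$ in integrated squared error on a cube | $d$ | constants |

All rows derive from one formula, (2) below, which covers arbitrary sets and observers who react with a delay. The resource counted is the expected number of observations. Ergodicity is used only by letting the duration grow.

Several tools are borrowed. The design combines splitting and Russian roulette [16] with inverse probability weights [17]. Unknown targets are found by successive elimination [18] and stochastic gradient ascent [14,19]. The lower bounds use the change of measure identity for sequential experiments, as in [20].

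Section 2 fixes the framework. Section 3 states the assumptions and the results for known targets, and Section 4 discusses the assumptions. Section 5 treats modes and other unknown features. Section 6 concludes, and Section 7 contains the proofs.

### Notation

Put $Q=[-1,1]^d$. Positive constants $C,c$ may change from line to line. They depend only on the wavelet and on the parameters in the assumptions, and never on $S$, $h$, $\delta$, $T$ or the particular process.

For nonempty $S\subset Q$, let $V_S(\rho)$ be the volume of $\{y:\operatorname{dist}(y,S)\le\rho\}$. We call $S$ *$\kappa$-dimensional* if $V_S(\rho)\asymp\rho^{d-\kappa}$ for $0<\rho\le1$. The Hausdorff distance is $d_{\rm Haus}$.

## 2. Mathematical Background

### 2.1. Linear Wavelet Estimator

Write $s=s_0+\vartheta$ with $s_0\ge0$ an integer and $0<\vartheta\le1$. The space $C^s$ consists of the functions with bounded derivatives up to order $s_0$, those of order $s_0$ being $\vartheta$-Hölder. For noninteger $s$ it is the Besov space $\mathbf B_{s,\infty,\infty}$.

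Let $\phi$ be a compactly supported orthonormal scaling function of class $C^r$, with an integer $r>s$. Put $\phi_{m,\mathbf k}(x)=2^{md/2}\phi(2^mx-\mathbf k)$. For $m\ge1$, $h=2^{-m}$ and $|\beta|<s$, define

$$\Psi_x(y)=(-1)^{|\beta|}\sum_{\mathbf k\in\mathbb Z^d}\phi_{m,\mathbf k}(x)\,\partial^\beta\phi_{m,\mathbf k}(y),\qquad \widehat{(\partial^\beta f)}_T(x)=\frac1T\int_0^T\Psi_x(X_t)\,dt .$$

This is the complete-record estimator of [1]. We use three standard facts:

$$|\Psi_x|\le Ch^{-d-|\beta|}\mathbb 1_{B(x,Ch)},\qquad \int\Psi_x=0\ \text{ if }\beta\ne0,\qquad \Big|\int\Psi_xf-\partial^\beta f(x)\Big|\le C\|f\|_{C^s}h^{s-|\beta|}. \tag{1}$$

The last follows by integration by parts, since the projection kernel reproduces polynomials of degree at most $r$ [21].

### 2.2. Sampling Designs

Let $X=(X_t)_{t\in\mathbb R}$ be strictly stationary, with continuous paths and marginal density $f$. Put $\mathcal F_t=\sigma(X_v:v\le t)$.

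A *design* uses a random element $U$, independent of $X$, to produce times $t_1<t_2<\cdots$. Each $t_{i+1}$ is a measurable function of $U,X_{t_1},\dots,X_{t_i}$, and the value $+\infty$ means stopping. The number of observations is $N$. An estimator is a measurable function of $U$ and the observations.

The design has *delay* $\delta\in[0,1]$ if each event $\{t_i\le t\}$ is determined by $U$ and $(X_v)_{v\le t-\delta}$. Every design has delay $0$. Deterministic designs and random designs independent of $X$ have delay $1$.

The quantity that governs the problem is

$$\Lambda(S,h,\delta)=h^{-2s-d}\max_{h\le\rho\le1}\Big(\frac h\rho\Big)^{1/H}V_S(\rho\vee\delta^H). \tag{2}$$

If $M$ is the size of a maximal $4\rho$-separated subset of $S$, then $V_S(\rho)\asymp M\rho^d$. The same packing argument gives

$$V_S(\rho)\ge c\rho^d,\qquad V_S(a\rho)\le Ca^dV_S(\rho)\quad(a\ge1). \tag{3}$$

## 3. Assumptions and Main Results

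Fix $s>0$, $H\in(0,1)$, $0<\sigma\le\min(1,s)$, $q>d$ and $L>0$.

**(C.1)** The process $X$ is ergodic.

**(C.2)** $\|f\|_{C^s}\le L$.

**(C.3)** For $0<u\le1$, $X_u$ has a conditional density $p_u$ given $\mathcal F_0$. Almost surely, for all $y,z$,
$$p_u(y)\le Lu^{-Hd},\qquad |p_u(y)-p_u(z)|\le Lu^{-H(d+\sigma)}|y-z|^\sigma .$$

**(C.4)** For $0<u\le1$ and every Borel set $A$,
$$\mathbb E\big[|X_0-X_{-u}|^q\,\mathbb 1_A(X_0)\big]\le Lu^{qH}\operatorname{vol}(A).$$

Let $\mathcal P$ be the class of processes satisfying (C.1)–(C.4).

### 3.1. The Design

The design consists of short bursts. Each burst refines its time grid while the process is near $S$ and is thinned at random when the process moves away.

Fix $S,m,\beta,\delta,T$. Let $K=\lceil m/H\rceil$ and $\sigma_\beta=\sigma\mathbb 1_{\{\beta\neq0\}}$. For $0\le k\le K$, put

$$\rho_k=2^{-kH},\qquad a_k=2^{-k}\rho_k^{-d}(h/\rho_k)^{\sigma_\beta},\qquad \bar a_k=\sum_{j=k}^Ka_j,\qquad v_k=2^kV_S(\rho_k\vee\delta^H),$$

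$$\Xi=\sum_{k=0}^K(\bar a_kv_k)^{1/2},\qquad R=\lceil h^{-2s}\bar a_0\rceil,\qquad c_k=\frac{\Xi}{Rh^{2s}}\Big(\frac{\bar a_k}{v_k}\Big)^{1/2}.$$

A *burst with origin $0$* explores the tree of dyadic intervals $I=[t_I,t_I+2^{-k})\subset[0,1)$ of levels $0\le k\le K$. Write $I^-$ for the parent of $I$. Call level $k$ *probed* if $k\ge1$ and $2^{-k-1}\ge\delta$. Define

$$\Delta_I=\begin{cases}\operatorname{dist}(X_{t_I-2^{-k}},S)/\rho_k,&\text{if level $k$ is probed},\\ \Delta_{I^-},&\text{otherwise},\end{cases}\qquad \pi_I=\min\{\pi_{I^-},\ c_k(1+\Delta_I)^{-q}\}.$$

The root has a fictitious retained parent with $\Delta=0$ and $\pi=1$.

If $I^-$ is retained, we make the observation needed for $\Delta_I$, if any, and retain $I$ with probability $\pi_I/\pi_{I^-}$, using an independent coin. Otherwise $I$ is discarded. For each retained leaf $I$ we observe $X_{t_I}$. The output of the burst is

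$$Y(x)=2^{-K}\sum_{\text{retained leaves }I}\frac{\Psi_x(X_{t_I})}{\pi_I}.$$

We run $R$ bursts with independent coins and independent origins uniform on $[0,T]$, making all observations in chronological order. The estimator $\widetilde{(\partial^\beta f)}(x)$ is the mean of their outputs. It is a linear wavelet estimator with weighted empirical coefficients.

### 3.2. Upper and Lower Bounds

Put $D=\max\{\kappa,d-1/H\}$. For $0\le\kappa\le d$, call $(\kappa,\beta)$ *critical* if $d-\kappa=1/H$, or if $\kappa=|\beta|=0$ and $d<1/H$.

**Theorem 1.** *Assume (C.2)–(C.4). For every nonempty $S\subset Q$, $m\ge1$, $\delta\in[0,1]$ and $T>0$, the above design has delay $\delta$, and*

$$\mathbb E\big(\widetilde{(\partial^\beta f)}(x)-\partial^\beta f(x)\big)^2\le Ch^{2(s-|\beta|)}+\operatorname{Var}\widehat{(\partial^\beta f)}_T(x)\qquad(x\in S), \tag{4}$$

$$\mathbb EN\le Cm^3\Lambda(S,h,\delta). \tag{5}$$

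*Under (C.1), the variance in (4) tends to $0$ as $T\to\infty$, uniformly in $x\in Q$. If $V_S(\rho)\le C_0\rho^{d-\kappa}$ for $0<\rho\le1$ and $(\kappa,\beta)$ is not critical, then*

$$\mathbb EN\le CC_0\,h^{-2s}\big(h^{-D}+h^{-d}\delta^{H(d-\kappa)}\big). \tag{6}$$

**Theorem 2.** *There are $L_0,c>0$ such that the following holds for $L\ge L_0$. For every nonempty $S\subset Q$, $m\ge1$ and $\delta\in[0,1]$, there is a finite family $\mathcal P_0\subset\mathcal P$ with this property. If a design with delay $\delta$, of any duration, and an estimator $\hat\theta$ satisfy*

$$\mathbb P\big(|\hat\theta(x)-\partial^\beta f(x)|\ge ch^{s-|\beta|}\big)\le1/4$$

*for all $x\in S$ and all members of $\mathcal P_0$, then $\max_{\mathcal P_0}\mathbb EN\ge c\,\Lambda(S,h,\delta)$.*

To express these results as rates, define

$$\mathcal R_n(S,\delta)=\inf\ \sup_{\mathcal P}\ \limsup_{T\to\infty}\ \sup_{x\in S}\mathbb E\big(\hat\theta_T(x)-\partial^\beta f(x)\big)^2 .$$

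The infimum is over families, indexed by $T$, of estimators and designs with delay $\delta$ such that $\limsup_T\mathbb EN\le n$ throughout the class. Minimax risks for other losses and subclasses are defined in the same way.

**Corollary 1.** *Let $L\ge L_0$. The following hold as $n\to\infty$, with constants that may depend on $S$ and $\delta$.*

*(a) If $S$ is $\kappa$-dimensional and $(\kappa,\beta)$ is not critical, then*
$$\mathcal R_n(S,0)\asymp n^{-2(s-|\beta|)/(2s+D)}.$$
*In the critical cases the lower bound still holds, and the upper bound holds with $n/\log^3n$ in place of $n$.*

*(b) For each fixed $\delta>0$ and each nonempty $S$, $\mathcal R_n(S,\delta)\asymp n^{-2(s-|\beta|)/(2s+d)}$. The same holds for designs independent of $X$.*

*(c) The minimax integrated mean squared error on $Q$ has the order in (b), even when $\delta=0$.*

**Remark 1.** Let $\delta=0$ and prescribe a variable resolution $h(x)\in\{2^{-1},\dots,2^{-m}\}$. Apply Theorems 1 and 2 to each set $\{x:h(x)=2^{-j}\}$. Up to powers of $m$, the cost of accuracy of order $h(x)^{s-|\beta|}$ at every $x\in Q$ is

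$$\int_{[-2,2]^d}\ \sup_{x\in Q}\ h(x)^{-2s-d}\Big(1+\frac{|y-x|}{h(x)}\Big)^{-1/H}dy,$$

as one sees by splitting the integral into dyadic ranges of distance. Choosing times is thus comparable to choosing a design density in space that falls off no faster than the distance to the power $-1/H$.

## 4. Comments on Hypotheses

Conditions (C.1)–(C.3) are of the three kinds used in [1]: ergodicity, a smooth marginal density and smooth conditional densities. Here the dependence on the lag is explicit. Condition (C.3) says that a lag $u$ creates uncertainty of size at least $u^H$, while (C.4) says that the displacement is not larger. Neither imposes any decay of dependence.

1. *Gaussian moving averages.* Let $Z_t=\int_{-\infty}^tg(t-v)\,dB_v$, where $B$ is a $d$-dimensional Brownian motion and $g\in L^2$ is scalar. Suppose that $\int_0^ug^2\ge cu^{2H}$ and $\mathbb E|Z_u-Z_0|^2\le Cu^{2H}$ for $u\le1$. Conditioning on the past increments of $B$ gives (C.3), and regressing $Z_{-u}$ on $Z_0$ gives (C.4). This covers fractional Ornstein–Uhlenbeck processes, including those with long memory.

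2. *Ergodic signals with rough noise.* Add to $Z$ an independent stationary ergodic process $W$ with continuous paths and $\mathbb E|W_u-W_0|^q\le Cu^{qH}$. Conditioning on $W$ gives (C.2)–(C.4). The sum is ergodic because the flow of $Z$ is mixing. The signal $W$ may be quasi-periodic or chaotic.

3. *Diffusions.* Let $dX_t=b(X_t)dt+dB_t$ be stationary and ergodic, with $b$ smooth and bounded together with its derivatives, and assume (C.2). Gaussian bounds for the transition density and its gradient [22] give (C.3) and (C.4) with $H=1/2$.

**Remark 2.** Ergodic averages can converge arbitrarily slowly [23]. We therefore claim no rate in $T$ under (C.1), and we do not use the rates in $T$ stated in [1]. Inequality (4) shows that any duration sufficient for the complete record is sufficient for the sampled estimator. If $|\operatorname{Cov}(g(X_0),g(X_t))|\le C\|g\|_\infty^2t^{-a}$ for all bounded $g$ and some $a>0$, a power of $1/h$ suffices.

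## 5. Application to Modes and Other Unknown Features

Let $b\ge0$ be an integer and write $J_bf(x)=(\partial^\beta f(x))_{|\beta|\le b}$, measured in the maximum norm. A known closed set $\mathcal A$ of such vectors defines the *feature*

$$S_f=\{x\in Q: J_bf(x)\in\mathcal A\}.$$

Examples are level sets ($b=0$), critical points and conditional critical points ($b=1$), and ridges ($b=2$). We assume transversality.

**(C.5)** $S_f\neq\emptyset$, and $\operatorname{dist}(J_bf(x),\mathcal A)\ge\lambda\operatorname{dist}(x,S_f)$ for all $x\in Q$, where $\lambda>0$.

**Theorem 3.** *(a) Let $s\ge b+1$. For every $m\geq1$ and $\delta\in[0,1]$, there are designs with delay $\delta$ and set estimators $\hat S_T$ such that every process in $\mathcal P$ satisfying (C.5) has*

$$\limsup_{T\to\infty}\mathbb P\big(d_{\rm Haus}(\hat S_T,S_f)>Ch^{s-b}\big)\le h^d,\qquad \limsup_{T\to\infty}\mathbb EN\le Cm^4\Lambda(S_f,h,\delta).$$

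*The procedure uses no information on the position or dimension of $S_f$.*

*(b) Let $s>b+1$, let $L\ge L_0$, and let $\lambda$ be small enough. Consider either the level set $\{f=\ell\}$ at a suitable fixed level ($b=0$, $\kappa=d-1$), or the set $\{\partial_1f=\dots=\partial_{d-\kappa}f=0\}$ ($b=1$, $\kappa\in\{0,\dots,d-1\}$). For every $\delta$ and all large $m$, there is a finite family in $\mathcal P$, satisfying (C.5), with this property. Any procedure with delay $\delta$ that achieves $d_{\rm Haus}(\hat S,S_f)\le ch^{s-b}$ with probability at least $3/4$ throughout the family has $\mathbb EN\ge c\Lambda(S_f,h,\delta)$ for a member whose feature is $\kappa$-dimensional.*

For the mode, the logarithms can be removed. Let $\mathcal P_\lambda$ consist of the processes in $\mathcal P$ for which some $\Theta\in[-\frac12,\frac12]^d$ satisfies

$$f(\Theta)-f(x)\ge\lambda|x-\Theta|^2\qquad(x\in Q).$$

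**Theorem 4.** *Let $s>2$, $Hd\ne1$ and $L\ge L_0$, and let $\lambda$ be small enough. With $n$ observations and no delay, the minimax value of $\mathbb E|\hat\Theta-\Theta|^2$ over $\mathcal P_\lambda$ is of exact order*

$$n^{-\frac{2(s-1)}{2s+(d-1/H)_+}}.$$

*With a fixed positive delay, it is at least of order $n^{-2(s-1)/(2s+d)}$.*

**Remark 3.** For $Hd<1$ the rate is $n^{-(s-1)/s}$. This is the optimal rate of Polyak and Tsybakov [14] for locating the extremum of a regression function when every design point can be chosen. For a three-dimensional diffusion with $s=3$, Theorem 4 gives $n^{-4/7}$, against $n^{-4/9}$ for independent data.

## 6. Concluding Remarks

Formula (2) describes three limits on sequential sampling. The observations must be shared among the parts of the target. Following the path removes at most $1/H$ dimensions. A delay $\delta$ prevents focusing below the spatial scale $\delta^H$. Up to logarithms, there is no further limit over $\mathcal P$.

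We have not determined the logarithmic factors in the critical cases or in Theorem 3. The procedures use the parameters of the class and assume observations without measurement error. The lower bounds concern $\mathcal P$, and smaller models may allow faster rates.

## 7. Proofs

### 7.1. Upper Bounds

**Lemma 1.** *Assume (C.2)–(C.4). A burst with origin $0$ makes at most $C\sum_kc_kv_k$ observations on average. For $x\in S$,*

$$\mathbb E[Y(x)\mid X]=2^{-K}\sum_{\text{leaves }I}\Psi_x(X_{t_I}),\qquad \mathbb EY(x)^2\le Ch^{-2|\beta|}\Big(\bar a_0+\sum_{k=0}^K\frac{\bar a_k}{c_k}\Big).$$

**Proof.** Given $X$, a node $I$ is retained with probability $\pi_I$. This gives the conditional mean.

*Number of observations.* It is at most twice the number of retained nodes. Since $f\le L$ and $q>d$, (3) gives

$$\mathbb E\Big(1+\frac{\operatorname{dist}(X_0,S)}\rho\Big)^{-q}\le C\sum_{j\ge0}2^{-jq}V_S(2^j\rho)\le CV_S(\rho).$$

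Hence $\mathbb E\pi_I\le Cc_kV_S(\rho_k\vee\delta^H)$ at a probed level $k$. The same bound holds when $\Delta_I$ is inherited from the last probed level $k'$, because $\rho_{k'}\le4\delta^H$. In the remaining cases $k=0$ or $\delta>1/4$, so $V_S(\rho_k\vee\delta^H)\ge c$ and the bound is immediate. Summing over the $2^k$ nodes of each level proves the first assertion.

*Second moment.* Put $\psi_I=h^{|\beta|}\Psi_x(X_{t_I})$ for a leaf $I$. Let $I\wedge I'$ be the smallest node containing two leaves. Given $X$, both are retained with probability $\pi_I\pi_{I'}/\pi_{I\wedge I'}$. Therefore

$$h^{2|\beta|}\,\mathbb EY(x)^2=4^{-K}\sum_{I,I'}\mathbb E\frac{\psi_I\psi_{I'}}{\pi_{I\wedge I'}}. \tag{7}$$

Let $J\supset I$ have a probed level $j$. If $\psi_I\ne0$, then

$$\rho_j\Delta_J\le|X_{t_J-2^{-j}}-X_{t_I}|+Ch .$$

The lag here is at most $2^{1-j}\le1$, and $h\le2\rho_j$. By (1), (C.2) and (C.4), $\mathbb E[|\psi_I|(1+\Delta_J)^q]\le C$. This also holds at unprobed levels, where $\Delta_J$ is inherited or zero. Bounding the maximum that defines $1/\pi_J$ by a sum, we obtain, for every $J\supset I$ of level at most $k$,

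$$\mathbb E\frac{|\psi_I|}{\pi_J}\le CW_k,\qquad W_k:=1+\sum_{j\le k}\frac1{c_j}. \tag{8}$$

Suppose that $2^{-k-1}\le t_{I'}-t_I<2^{-k}$. Then $I\wedge I'$ has level at most $k$, and $\psi_I/\pi_{I\wedge I'}$ is $\mathcal F_{t_I}$-measurable. By (1) and (C.3),

$$|\mathbb E[\psi_{I'}\mid\mathcal F_{t_I}]|\le C\rho_k^{-d}(h/\rho_k)^{\sigma_\beta}.$$

For $\beta\ne0$, we used $\int\Psi_x=0$ to subtract the value of the conditional density at $x$.

There are at most $4^K2^{-k}$ such pairs, so by (8) they contribute at most $CW_ka_k$ to (7). The diagonal contributes at most $C2^{-K}h^{-d}W_K\le CW_Ka_K$. Finally, $\sum_kW_ka_k=\bar a_0+\sum_k\bar a_k/c_k$. □

**Proof of Theorem 1.** *Delay.* The probe of a node $J$ of level $j$ occurs at $t_J-2^{-j}$, relative to the origin of its burst. Every observation whose scheduling it affects occurs at or after $t_J-2^{-j-1}$. The gap is at least $2^{-j-1}\ge\delta$. Thus the observations can be made chronologically, with delay $\delta$.

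*Risk.* The choice of $R$ and $c_k$ gives

$$\frac1R\Big(\bar a_0+\sum_k\frac{\bar a_k}{c_k}\Big)\le2h^{2s},\qquad R\sum_kc_kv_k=h^{-2s}\Xi^2 .$$

Given $X$, the bursts are independent and identically distributed. By stationarity and Lemma 1, the expected conditional variance of the estimator is at most $Ch^{2(s-|\beta|)}$. Its conditional mean is

$$2^{-K}\sum_{\text{leaves }I}\frac1T\int_{t_I}^{T+t_I}\Psi_x(X_t)\,dt .$$

Each term of this average has the law of $\widehat{(\partial^\beta f)}_T(x)$. Convexity of the variance and the bias bound in (1) now give (4). Only finitely many wavelet coefficients are involved for $x\in Q$, so the mean ergodic theorem gives the uniform convergence.

*Cost.* We have $\mathbb EN\le Ch^{-2s}\Xi^2$. Put $\gamma=\min\{1/H,d+\sigma_\beta\}$. Since $h/\rho_k\asymp2^{-(K-k)H}$,

$$2^k\bar a_k\le Ch^{-d}\sum_{j=k}^K2^{-(j-k)}2^{-(K-j)H(d+\sigma_\beta)} .$$

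Consequently,

$$\bar a_kv_k\le C(K-k+1)\,h^{-d}(h/\rho_k)^\gamma\,V_S(\rho_k\vee\delta^H), \tag{9}$$

and the factor $K-k+1$ can be omitted if $d+\sigma_\beta\ne1/H$.

Without that factor, the right side of (9) is at most $Ch^{2s}\Lambda(S,h,\delta)$. For $\gamma=1/H$ this follows from (2). Otherwise $\gamma\ge d$, and (3) bounds it by the term $\rho=h$ of (2). Summing square roots proves (5).

For (6), use $V_S(\rho_k\vee\delta^H)\le C_0(\rho_k^{d-\kappa}+\delta^{H(d-\kappa)})$. The second summand contributes at most $CC_0h^{-d}\delta^{H(d-\kappa)}$ to $\Xi^2$. For the first there are two cases.

- If $d-\kappa>1/H$, then $\gamma=1/H$ and the extra factor is absent. The terms decrease geometrically from $k=0$ and contribute at most $CC_0h^{1/H-d}$.
- If $d-\kappa<1/H$ and $\kappa+|\beta|>0$, then $\gamma>d-\kappa$. The terms decrease geometrically from $k=K$, apart from the factor $K-k+1$, and contribute at most $CC_0h^{-\kappa}$. □

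We shall run this design in a fixed finite number of *stages*. Stage $j$ is shifted in time by $j(T+3)$ and uses fresh randomization. It consists of a fixed finite number of runs. Their levels, multi-indices and finite target sets are chosen, using the earlier stages, from a finite list that does not depend on $T$. Consecutive stages are more than one time unit apart, so the delay remains $\delta$.

**Lemma 2.** *Assume (C.1)–(C.4). For such a procedure there are $X$-measurable events $\Omega_T$, with $\mathbb P(\Omega_T)\to1$, on which the following holds conditionally on $X$ and the earlier stages. The runs of a stage are independent, and a run of level $m'$ has mean squared error at most $C2^{-2m'(s-|\beta|)}$ at each point of its target set.*

*Moreover, $\mathbb EN$ is at most the expected sum of the bounds (5) or (6) for the selected runs, plus $o(1)$ as $T\to\infty$.*

**Proof.** Fix a run from the list and a target point. Given $X$, the first two moments of the output of a burst with uniform origin, and its mean number of scheduled observations, are time averages of stationary functionals of $X$. These functionals are integrable by Lemma 1, and the first is bounded.

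By the ergodic theorem, the conditional mean squared error and conditional mean cost of the run converge in $L^1$ to constants. These constants obey the bounds proved for Theorem 1, without the variance term. By stationarity, the shift of the window does not affect this convergence.

The list is finite, so the maximum deviation over all its entries and all stages tends to $0$ in $L^1$. Given $X$, fresh randomization is independent of the earlier stages. Both assertions follow. □

**Proof of Theorem 3(a).** Let $S_0\subset Q$ be an $h^{s-b}$-net with at most $Ch^{-ds}$ points. Put $\varepsilon_j=A2^{-j(s-b)}$, where $A$ is a large constant. Since $s\ge b+1$, we may assume that $J_bf$ is $A$-Lipschitz.

At stage $j=1,\dots,m$, and for each $|\beta|\le b$, make $\lceil A'm\rceil$ runs of level $j$ with target $S_{j-1}$. Let $\hat J_j(x)$ be the vector of their medians, and put

$$S_j=\{x\in S_{j-1}:\operatorname{dist}(\hat J_j(x),\mathcal A)\le2\varepsilon_j\}.$$

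Return $S_m$, or stop and return $Q$ if some $S_j$ is empty.

Work on $\Omega_T$. For large $A$, Chebyshev's inequality shows that each run has error above $\varepsilon_j$ at a given point with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-A'm/8}$. For large $A'$, a union bound shows that, with probability at least $1-h^d$,

$$|\hat J_j(x)-J_bf(x)|\le\varepsilon_j\qquad\text{for all }j\text{ and }x\in S_{j-1}. \tag{10}$$

Suppose that (10) holds. A net point within $h^{s-b}$ of $S_f$ is never removed. Conversely, (C.5) shows that every point of $S_j$ is within $3\varepsilon_j/\lambda$ of $S_f$. This gives the Hausdorff bound.

It also shows that $S_{j-1}$ lies within $C2^{-j}$ of $S_f$. By (3),

$$\Lambda(S_{j-1},2^{-j},\delta)\le C\Lambda(S_f,2^{-j},\delta)\le C2^{-2s(m-j)}\Lambda(S_f,h,\delta).$$

The last inequality is immediate from (2) if $d\ge1/H$. If $d<1/H$, it follows from (3), which then gives $\Lambda(S,h,\delta)\asymp h^{-2s-d}V_S(h\vee\delta^H)$.

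On (10), the cost bounds therefore sum to at most $Cm^4\Lambda(S_f,h,\delta)$. They always sum to at most $Cm^4h^{-2s-d}$. Since (10) fails with probability at most $h^d+o(1)$, and $\Lambda\ge ch^{-2s}$, Lemma 2 completes the proof. □

**Proof of Theorem 4, upper bound.** We have $\nabla f(\Theta)=0$ and $\nabla^2f(\Theta)\preceq-2\lambda I$. Since $s>2$, there is a constant $r_0>0$ such that $\nabla^2f\preceq-\lambda I$ on $B(\Theta,2r_0)$.

*Initial stage.* Put $\eta=\lambda r_0^2/3$. Fix a wavelet level at which the bias for $f$ is at most $\eta/2$. Fix a finite net of $Q$ fine enough to contain a point where $f\ge f(\Theta)-\eta$. Take $\lceil h^{-2s}\rceil$ independent uniform times in $[0,T]$, and let $z$ maximize the ordinary wavelet density estimate over the net.

By the ergodic theorem and Chebyshev's inequality given $X$, all errors on the net are at most $\eta$, except with probability $Ch^{2s}+o(1)$. In that case $f(z)\ge f(\Theta)-3\eta$, so $|z-\Theta|\le r_0$. The convex set $\mathcal K=Q\cap\overline B(z,r_0)$ then contains $\Theta$. For a small constant $\alpha>0$,

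$$|x+\alpha\nabla f(x)-\Theta|\le(1-\alpha\lambda)|x-\Theta|\qquad(x\in\mathcal K).$$

*Gradient stages.* Choose an integer $p$ with $(1-\alpha\lambda)^p\le2^{-s}$. Start at $x=z$. For each $j=1,\dots,m$, repeat the following stage $p$ times.

1. Round $x$ to a point $x'$ of a fixed finite $h^{s-1}$-net of $Q$.
2. Estimate $\nabla f(x')$ by $d$ runs of level $j$ with target $\{x'\}$, obtaining $\hat g$.
3. Replace $x$ by the projection of $x+\alpha\hat g$ onto $\mathcal K$.

Condition on $X$ and on the initial stage, and suppose that $\Omega_T$ occurs and that the initial stage succeeded. Let $e_j$ be the root mean squared distance to $\Theta$ after level $j$. Lemma 2, the Lipschitz property of $\nabla f$ and Minkowski's inequality give

$$e_j\le2^{-s}e_{j-1}+C2^{-j(s-1)}.$$

Hence $e_m\le Ch^{s-1}$. The error is bounded on the exceptional events, so $\limsup_T\mathbb E|\hat\Theta-\Theta|^2\le Ch^{2(s-1)}$.

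Since $Hd\neq1$, the case $\kappa=0$, $|\beta|=1$ is not critical. By (6) and Lemma 2, $\limsup_T\mathbb EN\le Ch^{-2s-(d-1/H)_+}$. Take the largest $m$ for which this is at most $n$. □

### 7.2. Lower Bounds

We construct a rough process and deform it near finitely many points by hidden random signs. The density will be linear in the means of these signs. A design can learn a sign only by observing at the right time and place.

**A reference process.** Let $\zeta$ be the difference of two independent vectors with the same smooth, radial, compactly supported density. Its characteristic function is nonnegative. Take independent copies $\zeta_{k,j}$, for $k\ge0$ and $j\in\mathbb Z$, and independent phases $\xi_k$ uniform on $[0,1]$.

The *knots of level $k$* are the times $(j+\xi_k)e^{-k}$. Let $Y_k$ interpolate the values $\zeta_{k,j}$ linearly between these knots, and put

$$Z_t=A_0\sum_{k\ge0}e^{-kH}Y_k(t).$$

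Since $|Y_k(t)-Y_k(t')|\le C\min(1,e^k|t-t'|)$ and $0<H<1$,

$$|Z_t-Z_{t'}|\le C|t-t'|^H. \tag{11}$$

One of the two interpolation weights is always at least $1/2$. This gives the following property.

**(F)** Given the phases and all the $\zeta$'s except the two of level $k$ adjacent to $t$, the vector $Z_t$ has a smooth density. With $\varrho=e^{-kH}$, this density is supported in a ball of radius $C\varrho$, and its derivatives of each order $i\ge0$ are bounded by $C_i\varrho^{-d-i}$.

In particular, the density $f_0$ of $Z_0$ is smooth, radial and compactly supported. Its Fourier transform is nonnegative, so $f_0(0)>0$ and $\nabla^2f_0(0)$ is negative definite. Fix the scale $A_0$ so large that $f_0$ is positive and strongly concave on $[-2,2]^d$.

**Deformations.** Let $h\le\rho\le1$, and let $x_1,\dots,x_M\in Q$ be $4\rho$-separated. Put $B_i=B(x_i,h)$.

Choose $\Gamma\in C_c^\infty(B(0,1))$ equal to $c_*e^{y_1+\dots+y_d}$ near $0$, with $c_*>0$. Scale it so that $G=\partial_1\Gamma$ satisfies $|G|\le\frac12\min_{[-2,2]^d}f_0$. Then $\partial^\beta G(0)=c_*$ for every $\beta$. Write

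$$G_i(y)=G\Big(\frac{y-x_i}h\Big),\qquad F(y)=\int_{-\infty}^{y_1}f_0(v,y_2,\dots,y_d)\,dv .$$

For $w\in[-1,1]^M$, let $\Phi_w$ be the identity outside the balls. On $B_i$, let it change only the first coordinate, according to

$$F(\Phi_w(y))=F(y)+hw_i\Gamma\Big(\frac{y-x_i}h\Big).$$

On each chord of $B_i$ parallel to the first axis, $F$ and the right side are strictly increasing and agree near the endpoints. Thus $\Phi_w$ is a diffeomorphism preserving each ball. Implicit differentiation gives

$$\|D\Phi_w\|_\infty+\|D\Phi_w^{-1}\|_\infty\le C,\qquad \|\Phi_w-\Phi_{w'}\|_\infty\le Ch|w-w'|_\infty, \tag{12}$$

$$(f_0\circ\Phi_w)\det D\Phi_w=f_0+\sum_iw_iG_i. \tag{13}$$

Let $k_*=\lceil H^{-1}\log(1/h)\rceil$ and $\tau=e^{-k_*}$, so that $\tau^H\asymp h$. For $\theta\in\{0,1\}^M$, take independent signs $\eta_{i,j}\in\{-1,1\}$ with means $\theta_ih^s$, independent of everything above. Let $w_i(t)$ interpolate $(\eta_{i,j})_j$ linearly between the knots of level $k_*$. Define

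$$X_t=\Phi_{w(t)}^{-1}(Z_t).$$

**Lemma 3.** *There is $L_0$, independent of $h$, $\rho$, the points and $\theta$, such that this process belongs to $\mathcal P$ for $L\ge L_0$. Its density is*

$$f_\theta=f_0+h^s\sum_i\theta_iG_i .$$

**Proof.** A time shift by $t$ rotates $\xi_k$ by $-e^kt$ modulo $1$ and relabels identically distributed independent variables. Hence $X$ is stationary.

The numbers $e^k$ are linearly independent over $\mathbb Q$, so the rotation of the phases is ergodic. Given the phases, parts of $X$ separated by more than two time units are independent. Take a bounded functional of a bounded time window. Its time average differs by $o(1)$ in $L^2$ from the time average of its conditional expectation given the phases. The latter converges to the mean. This proves (C.1).

Averaging (13) gives the formula for $f_\theta$. The bumps have disjoint supports, so (C.2) holds. By (11) and (12),

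$$|X_t-X_{t'}|\le C|t-t'|^H+Ch\min(1,|t-t'|/\tau)\le C|t-t'|^H.$$

Since $f_\theta$ is bounded, (C.4) follows.

For (C.3), fix $u\le1$, put $\varrho=u^H$, and take the least $k$ with $2e^{-k}\le u$. Condition on the phases, on all the $\zeta$'s except the two of level $k$ adjacent to $u$, and on the signs with knots before time $\tau$. These variables determine $(X_t)_{t\le0}$. Further averaging preserves the bounds in (C.3), so it suffices to prove them under this conditioning.

Let $p$ be the conditional density of $Z_u$, and put $\tilde p=p/f_0$ on $[-2,2]^d$. By (F), both are bounded by $C\varrho^{-d}$, and their gradients by $C\varrho^{-d-1}$. By (13), the conditional density of $X_u$ is the average over $w=w(u)$ of

$$p+(\tilde p\circ\Phi_w-\tilde p)\Big(f_0+\sum_iw_iG_i\Big)+\tilde p\sum_iw_iG_i,$$

where the last two terms vanish outside the balls. All three terms are bounded by $C\varrho^{-d}$.

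The first two have gradients bounded by $C\varrho^{-d-1}$. For the second, use (12), $|\tilde p\circ\Phi_w-\tilde p|\le Ch\varrho^{-d-1}$ and $|\nabla G_i|\le C/h$. Their $\sigma$-Hölder seminorms are therefore at most $C\varrho^{-d-\sigma}$.

In the third term, averaging replaces $w_i$ by its conditional mean $\bar w_i$. The $\sigma$-Hölder seminorm of $\sum_i\bar w_iG_i$ is at most $Ch^{-\sigma}\max_i|\bar w_i|$. If $u\le2\tau$, then $\varrho\le Ch$. If $u>2\tau$, the signs adjacent to $u$ have not been conditioned on, so $|\bar w_i|\le h^s\le h^\sigma$. In both cases the seminorm is at most $C\varrho^{-\sigma}$. This proves (C.3). □

Fix a design, and let $P_\theta$ be the law of $U$ and the observations. Let $\theta^i$ denote $\theta$ with its $i$th coordinate changed.

**Lemma 4.** *For every design and every $\theta$,*

$$\sum_{i=1}^M\mathrm{KL}(P_\theta\|P_{\theta^i})\le Ch^{2s}(h/\rho)^{d-1/H}\,\mathbb E_\theta N. \tag{14}$$

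*If the design has delay $\delta$ and $\rho=\delta^H\ge h$, then*

$$\sum_{i=1}^M\mathrm{KL}(P_\theta\|P_{\theta^i})\le Ch^{2s}(h/\rho)^d\,\mathbb E_\theta N. \tag{15}$$

**Proof.** We may assume $\mathbb E_\theta N<\infty$. Keep the design unchanged, but add the phases and all the $\zeta$'s to the recorded data. Whenever an observation is made at a time $t$ with $Z_t\in B_i$, also record the two signs of row $i$ adjacent to $t$. The original observations are functions of these enlarged data.

Let $N_i$ be the number of distinct signs recorded in row $i$. Given $U$, the phases and the $\zeta$'s, the index of each newly recorded sign is determined by the signs recorded earlier. Data processing and the chain rule for relative entropy give

$$\mathrm{KL}(P_\theta\|P_{\theta^i})\le Ch^{2s}\,\mathbb E_\theta N_i .$$

It remains to bound $\sum_i\mathbb E_\theta N_i$. Condition on the phases. For a level $k$ with $e^{-kH}\asymp\rho$, let $T_j$ be the half-open interval between its knots $j$ and $j+1$. Let $\mathcal H_j$ be generated by $U$ and all variables of the construction except $\zeta_{k,j},\zeta_{k,j+1}$. These two variables affect $X$ only on $T_{j-1}\cup T_j\cup T_{j+1}$.

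For a fixed constant $C'$, a ball of radius $C\rho$ meets a bounded number of the balls $B(x_i,C'h)$. Hence (F) gives

$$\mathbb P\big(\min_i|Z_t-x_i|\le C'h\mid\mathcal H_j\big)\le C(h/\rho)^d\qquad(t\in T_j). \tag{16}$$

*Proof of (14).* Take $k=\lceil H^{-1}\log(1/\rho)\rceil\le k_*$. Let $E_j$ be the event that some observation falls in $T_{j-1}\cup T_j\cup T_{j+1}$. Until the first such observation, the design does not depend on $\zeta_{k,j},\zeta_{k,j+1}$. Thus $E_j\in\mathcal H_j$. Also $\sum_j\mathbb 1_{E_j}\le3N$.

Choose a $\tau$-net $\mathcal N_j\subset T_j$ with at most $C(\rho/h)^{1/H}$ points. Charge a sign first recorded at $t\in T_j$ to a nearest net point $t'$. If the sign is in row $i$, then (11) gives $|Z_{t'}-x_i|\le C'h$, and its knot is within $2\tau$ of $t'$. Each net point is therefore charged a bounded number of times. It follows that

$$\sum_iN_i\le C\sum_j\mathbb 1_{E_j}\sum_{t'\in\mathcal N_j}\mathbb 1\{\min_i|Z_{t'}-x_i|\le C'h\}.$$

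Taking expectations and using (16) proves (14).

*Proof of (15).* Take the least $k$ with $3e^{-k}\le\delta$. For each observation time $t_l$, the event $\{t_l\in T_j\}$ and the value of $t_l$ on it are determined by $U$ and the path before $T_{j-1}$. They are thus $\mathcal H_j$-measurable, and (16) applies at $t=t_l$. Summing over $j$ and $l$, the expected number of observations with $Z_{t_l}\in\bigcup_iB_i$ is at most $C(h/\rho)^d\,\mathbb E_\theta N$. Each records at most two signs. □

**Proof of Theorem 2.** If the maximum in (2) is attained at some $\rho\ge\delta^H$, take this $\rho$ and use (14). Otherwise $h<\delta^H$ and $\Lambda\le h^{-2s-d}V_S(\delta^H)$; then take $\rho=\delta^H$ and use (15).

Let $x_1,\dots,x_M$ be a maximal $4\rho$-separated subset of $S$, so that $M\ge c\rho^{-d}V_S(\rho)$. Let $\mathcal P_0$ correspond to $\theta=0$ and the unit vectors $\mathbf e_1,\dots,\mathbf e_M$. In either case, Lemma 4 gives

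$$\min_i\mathrm{KL}(P_0\|P_{\mathbf e_i})\le\frac{C\,\mathbb E_0N}{\Lambda(S,h,\delta)}. \tag{17}$$

Moreover,

$$\partial^\beta f_{\mathbf e_i}(x_i)-\partial^\beta f_0(x_i)=c_*h^{s-|\beta|}. \tag{18}$$

For $c\le c_*/2$, the estimator therefore yields, for each $i$, a test of $P_0$ against $P_{\mathbf e_i}$ with both error probabilities at most $1/4$. By Pinsker's inequality, every divergence in (17) is at least $1/2$. Hence $\mathbb E_0N\ge c\Lambda(S,h,\delta)$. □

**Proof of Corollary 1.** For a $\kappa$-dimensional set, $\Lambda(S,h,0)\asymp h^{-2s-D}$. For fixed $\delta>0$, $\Lambda(S,h,\delta)\asymp h^{-2s-d}$.

The upper bounds follow from Theorem 1, with the largest $m$ allowed by the budget. For (b) and (c), use (6) with $S=Q$, $\kappa=d$ and $\delta=1$. That design has no probes and is independent of $X$.

For the lower bounds in (a) and (b), take the least $m$ with $c\Lambda>n$. For all large $T$, the accuracy requirement of Theorem 2 fails for some member of $\mathcal P_0$. Since $\mathcal P_0$ is finite, one member fails along an unbounded set of $T$. Its limiting upper risk is at least $ch^{2(s-|\beta|)}$.

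For (c), take $\rho=h$ and $M\asymp h^{-d}$ points in $[-\frac12,\frac12]^d$, with $nh^{2s+d}$ between two small constants. By (14), Pinsker's inequality and Jensen's inequality, the average total variation distance between $P_\theta$ and $P_{\theta^i}$ is at most $1/2$ for large $T$. Assouad's reduction to coordinatewise tests [24] bounds the risk below by $cMh^{d+2(s-|\beta|)}\asymp h^{2(s-|\beta|)}$. □

**Proof of Theorem 3(b).** In the first case take $\ell=f_0(\frac12,0,\dots,0)$, so that $S_{f_0}$ is the sphere of radius $1/2$. In the second, radial symmetry and strong concavity give $S_{f_0}=Q\cap\{y_1=\dots=y_{d-\kappa}=0\}$. Both sets are $\kappa$-dimensional.

Use the family of Theorem 2 with $S=S_{f_0}$. Since $s>b+1$, its densities tend uniformly to $f_0$, together with their derivatives up to order $b+1$, as $h\to0$. We check (C.5) for small $h$.

- For the level set, the radial derivative of $f$ is at most $-c$ on $\{\frac14\le|y|\le\frac34\}$, and $f-\ell$ changes sign on each radial segment of this annulus. On the rest of $Q$, $|f-\ell|\ge c$.
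- For the second feature, $f$ is uniformly strongly concave on $Q$. On each slice with the last $\kappa$ coordinates fixed, it has an interior maximizer $z$. The gradient along the slice has norm at least $c|y-z|$ at $y$.

Thus (C.5) holds with a constant $\lambda$.

Take $\beta=0$ in the first case and $\beta=(1,0,\dots,0)$ in the second. By (18) and the Lipschitz property of $\partial^\beta f_{\mathbf e_i}$, we have $\operatorname{dist}(x_i,S_{f_{\mathbf e_i}})\ge3ch^{s-b}$ for a small $c$, whereas $x_i\in S_{f_0}$. Comparing $\operatorname{dist}(x_i,\hat S)$ with $ch^{s-b}$ gives a test with both error probabilities at most $1/4$. The conclusion follows from (17). □

**Proof of Theorem 4, lower bound.** Use the two processes of Theorem 2 with $S=\{0\}$. For small $h$, both densities are uniformly strongly concave on $Q$, with maximizers near $0$. Both processes therefore belong to $\mathcal P_\lambda$ when $\lambda$ is small.

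The first mode is $0$. By (18), the gradient of the second density at $0$ has norm at least $c_*h^{s-1}$. Its Hessian is bounded, so its mode is at distance at least $ch^{s-1}$ from $0$.

Take the least $m$ for which $\Lambda(\{0\},h,\delta)\ge C_1n$, with $C_1$ large. By (17), the two laws are at total variation distance at most $1/2$ for large $T$. The minimax risk is therefore at least $ch^{2(s-1)}$. Finally,

$$\Lambda(\{0\},h,0)\asymp h^{-2s-(d-1/H)_+},\qquad \Lambda(\{0\},h,\delta)\asymp h^{-2s-d}\quad\text{for fixed }\delta>0,$$

which gives the two stated bounds. □
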